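# A coupling proof of optimal reinsurance under VaR and CVaR with an economic premium principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chi, Lin and Tan (2017) found a reinsurance contract that minimizes the cost-of-capital value of an insurer's liability. In their model the loss is non-negative and integrable, ceded and retained losses both increase with it, the premium is the expected ceded loss weighted by a non-negative market factor of mean one, and capital is set by value at risk (VaR) or conditional value at risk (CVaR). We give a more elementary proof of their result in full generality, treating both risk measures together. The objective is written as the expectation of the loss ceded at a point $Y$ plus the loss retained at a point $W$, where $Y$ and $W$ are functions of one uniform random variable. Monotonicity makes this sum at least $\min\{Y,W\}$, and the proposed contract gives equality at every outcome. The proof needs no derivative or integral representation of a competing contract, and no interchange of integrals.

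**Key-words:** Optimal reinsurance; Cost of capital; Economic premium principle; Value at risk; Conditional value at risk; Quantile coupling.

## 1 Introduction

An insurer that buys reinsurance pays a premium in order to carry less risk and hold less capital. The question of which contract makes the best of this exchange goes back to Borch (1960) and Arrow (1963). Versions based on VaR and CVaR were studied by Cai and Tan (2007), among others, and Chi (2012) took as the objective the cost-of-capital value of the insurer's liability.

The answer depends on how reinsurance is priced. Under the economic premium principle of Bühlmann (1980), the price reflects the joint behaviour of the ceded loss and the market. Chi, Lin and Tan (2017) solved the cost-of-capital problem under this principle, among contracts whose ceded and retained parts both increase with the loss. Their main result, Theorems 3.1 and 3.2 of that paper, says that it is optimal to cede exactly the loss levels at which an explicit function is negative, with a convention for its zeros.

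The established way to prove such a result is layer by layer. An arbitrary contract is written as the integral of its increments, each term of the objective is transformed by Fubini's theorem, and the resulting integrand is minimized. Assa (2015) and Zhuang et al. (2016) developed this as the method of marginal indemnification functions, and Chi, Lin and Tan use it with Stieltjes integrals. Related layer solutions are given by Cui et al. (2013), by Cheung and Lo (2017), and, when the two parties use different probability measures, by Boonen (2016). Bernard et al. (2026) review the corresponding rule for risk sharing.

In this paper we prove the result of Chi, Lin and Tan without decomposing the competing contracts into layers. If $f$ is the ceded loss function and $R_f$ the retained one, then
$$f(y)+R_f(w)\ \ge\ \min\{y,w\},\qquad y,w\ge0,$$
because both functions are increasing and they sum to the identity. We show that the objective is an average of expressions $f(y)+R_f(w)$ over pairs $(y,w)$ that do not depend on $f$. The proposed contract attains the bound for all of these pairs at once.

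Three points place this argument in the literature. First, the optimal contract is that of Chi, Lin and Tan, and our contribution is the proof. Second, the idea is borrowed from optimal transport. The optimality of the quantile coupling on the line is classical (Dall'Aglio, 1956; Vallender, 1974). So is the technique of certifying optimality by a coupling and a Lipschitz function whose bounds agree (Kantorovich and Rubinstein, 1958; see Santambrogio, 2015, Chapter 3, and van Neerven, 2021, Theorem 4.71 and the examples after it). We use no theorem from that theory. Third, Acciaio et al. (2023) have also applied transport to reinsurance, but they regard the treaty itself as a coupling, whereas here the treaty is the dual variable. We are not aware of an earlier proof of the reinsurance theorem along the present lines.

Section 2 sets up the model and Section 3 states the theorem. Section 4 compares the two methods of proof, and Section 5 concludes. The proofs are in the Appendix.

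## 2 The model

Let the loss $X\ge0$ satisfy $\mathbb E[X]<\infty$, and let the market factor $\mathcal M\ge0$ satisfy $\mathbb E[\mathcal M]=1$. Their joint distribution is otherwise arbitrary. We write $S_Z(t)\triangleq\mathbb P(Z>t)$ for the survival function of a random variable $Z$, and use "increasing" in the weak sense.

A contract cedes $f(X)$ and retains $R_f(X)$, where $R_f(x)\triangleq x-f(x)$. The admissible contracts form the set
$$\mathcal C\triangleq\{f:[0,\infty)\to\mathbb R\ :\ 0\le f(x)\le x,\ \ f\text{ and }R_f\text{ are increasing}\}.$$
For $f\in\mathcal C$ and $y,w\ge0$, lowering both arguments to $m=\min\{y,w\}$ gives
$$f(y)+R_f(w)\ \ge\ f(m)+R_f(m)\ =\ \min\{y,w\}. \tag{2.1}$$

**Definition 2.1.** For $\alpha\in(0,1)$ and an integrable random variable $Z$,
$$VaR_\alpha(Z)\triangleq\inf\{t\in\mathbb R:S_Z(t)\le\alpha\},\qquad CVaR_\alpha(Z)\triangleq\frac1\alpha\int_0^\alpha VaR_s(Z)\,ds .$$

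Fix $\alpha\in(0,1)$ and a cost-of-capital rate $\delta\in(0,1)$, and let $\rho$ be $VaR_\alpha$ or $CVaR_\alpha$. The premium is $\mathbb E[\mathcal Mf(X)]$, so the insurer's liability is $T_f=R_f(X)+\mathbb E[\mathcal Mf(X)]$. Its risk-adjusted value is $L(f)\triangleq\mathbb E[T_f]+\delta\rho(T_f-\mathbb E[T_f])$. Since $\rho(Z+c)=\rho(Z)+c$ for constants $c$,
$$L(f)=\mathbb E[\mathcal Mf(X)]+(1-\delta)\,\mathbb E[R_f(X)]+\delta\,\rho(R_f(X)). \tag{2.2}$$
A contract with an infinite premium is given the value $+\infty$, in agreement with (2.2). The problem is to minimize $L$ over $\mathcal C$.

We need two standard facts about quantiles. Let $G$ be the survival function of a non-negative random variable, and put $G^{-1}(u)\triangleq\inf\{t\ge0:G(t)\le u\}$ for $u\in(0,1)$. The set in this definition is a non-empty closed half-line, because $G$ is right-continuous and decreases to zero. Hence
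$$t<G^{-1}(u)\iff u<G(t),\qquad t\ge0. \tag{2.3}$$
In particular, $G^{-1}(U)$ has survival function $G$ when $U$ is uniform on $(0,1)$. Note also that $VaR_s(Z)=S_Z^{-1}(s)$ for $Z\ge0$.

The second fact is a special case of Theorem 1 in Dhaene et al. (2002). For completeness, the Appendix derives it from (2.1).

**Lemma 2.1.** *For $f\in\mathcal C$ and $s\in(0,1)$, we have $VaR_s(R_f(X))=R_f(VaR_s(X))$.*

## 3 Optimal reinsurance policies

For $t\ge0$, define
$$a(t)\triangleq\mathbb E[\mathcal M\,\mathbb I_{\{X>t\}}],\qquad b(t)\triangleq(1-\delta)S_X(t)+\delta\,h(S_X(t)), \tag{3.1}$$
where
$$h(p)\triangleq\begin{cases}\mathbb I_{\{p>\alpha\}},&\rho=VaR_\alpha,\\[2pt] \min\{1,p/\alpha\},&\rho=CVaR_\alpha.\end{cases}$$

**Theorem 3.1.** *In the model of Section 2, let $A\subseteq[0,\infty)$ be any Borel set with $\{a<b\}\subseteq A\subseteq\{a\le b\}$. Then*
$$f^*(x)\triangleq\int_0^x\mathbb I_A(t)\,dt \tag{3.2}$$
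*minimizes $L$ over $\mathcal C$. The minimum is finite, and equals the mean of the distribution with survival function $\min\{a,b\}$.*

The theorem is proved in the Appendix. We add three comments.

- The difference $a-b$ is the function that Chi, Lin and Tan define in their equation (3.3) for VaR and in their equation (3.5) for CVaR. Taking $A=\{a\le b\}$ under VaR gives their Theorem 3.1, and taking $A=\{a<b\}$ under CVaR gives their Theorem 3.2. Both sets are Borel because $a$ and $b$ are monotone.

- No further assumption is made. The loss may be unbounded or have atoms, $\mathbb E[\mathcal MX]$ may be infinite, and $a-b$ may change sign infinitely often. Their standing condition $\alpha<S_X(0)$ is not used.

- Both $a$ and $b$ are survival functions. They describe the loss as the reinsurer prices it and as the insurer values it. The proof pairs the quantiles of these two distributions at each probability level, and shows that $f^*$ costs only the smaller of the two.

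## 4 Comparison with the layer argument

In its shortest form, the layer argument runs as follows. Each $f\in\mathcal C$ is Lipschitz, so Lebesgue's theorem gives $f(x)=\int_0^xf'(t)\,dt$ with $0\le f'\le1$ almost everywhere. Substituting this into the three terms of (2.2), and using (2.3), Lemma 2.1 and Fubini's theorem, yields
$$L(f)=\int_0^\infty\big[a(t)f'(t)+b(t)(1-f'(t))\big]\,dt .$$
The integrand is then minimized at each $t$. One can avoid the derivative by constructing the Stieltjes measure $df$, but the interchange of integrals remains.

**Table 4.1.** Ingredients of the two proofs

| Ingredient | Layer argument | Coupling argument |
|---|---|---|
| Quantile facts (2.3) and Lemma 2.1 | used | used |
| Integral representation of every $f\in\mathcal C$ | Lebesgue's theorem or a Stieltjes measure | not used |
| Interchange of integrals | for the premium, the mean and CVaR | not used |
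| Final comparison | at each loss level | at each probability level |

The layer argument is already short, so the saving lies in the tools required more than in the number of lines. Its two analytic steps are replaced by the inequality (2.1) and the quantile transform, which is immediate from (2.3). Beyond that, we use only the elementary properties of expectation, including its dependence on the distribution alone.

## 5 Conclusion

For an integrable loss and contracts with increasing ceded and retained parts, the VaR and CVaR problems of Chi, Lin and Tan are averages of two-point problems. Monotonicity solves each of these, and their contract solves all of them simultaneously. The risk measure and the market factor serve only to determine which pairs of points occur.

## A Proofs

### A.1 Proof of Lemma 2.1

Put $q=VaR_s(X)$ and $r=VaR_s(R_f(X))$. Since $R_f$ is increasing, $\mathbb P(R_f(X)>R_f(q))\le S_X(q)\le s$, so $r\le R_f(q)$.

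Suppose that $r<R_f(q)$, that is, $r+f(q)<q$. On the event $\{X>r+f(q)\}$, inequality (2.1) gives $R_f(X)\ge\min\{q,X\}-f(q)>r$. Hence $S_X(r+f(q))\le\mathbb P(R_f(X)>r)\le s$, which contradicts the definition of $q$. ∎

### A.2 Proof of Theorem 3.1

Let $U$ be uniform on $(0,1)$, on an auxiliary probability space.

*Step 1: the objective is one expectation.* Put $\sigma=\alpha$ for VaR and $\sigma=\alpha U$ for CVaR, and let $K=S_X^{-1}(\sigma)$. Definition 2.1 and Lemma 2.1 give the first identity below, and (2.3) gives the second:
$$\rho(R_f(X))=\mathbb E[R_f(K)],\qquad \mathbb P(K>t)=\mathbb P(\sigma<S_X(t))=h(S_X(t)).$$
Thus $b$ is the survival function of the mixture of the laws of $X$ and $K$ with weights $1-\delta$ and $\delta$. Also, $a$ is the survival function of $X$ under the probability measure $\mathcal M\,d\mathbb P$. The random variables
$$Y\triangleq a^{-1}(U),\qquad W\triangleq b^{-1}(U)$$
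have survival functions $a$ and $b$, so (2.2) becomes
$$L(f)=\mathbb E\big[f(Y)+R_f(W)\big],\qquad f\in\mathcal C. \tag{A.1}$$
All terms are non-negative, so this holds even when the value is infinite.

*Step 2: $f^*$ minimizes the integrand at every outcome.* By (2.1), $f(Y)+R_f(W)\ge\min\{Y,W\}$ for every $f\in\mathcal C$. The contract $f^*$ is admissible, since $f^*(x)$ and $R_{f^*}(x)$ are the lengths of $[0,x]\cap A$ and $[0,x]\setminus A$. It attains the bound, by (2.3):

- If $W\le Y$, every $t\in[W,Y)$ satisfies $b(t)\le U<a(t)$, so $t\notin A$. Hence $f^*(Y)=f^*(W)$, and $f^*(Y)+R_{f^*}(W)=W$.
- If $Y<W$, every $t\in[Y,W)$ satisfies $a(t)\le U<b(t)$, so $t\in A$. Hence $R_{f^*}(W)=R_{f^*}(Y)$, and $f^*(Y)+R_{f^*}(W)=Y$.

Taking expectations and using (A.1), we obtain
$$L(f)\ \ge\ \mathbb E[\min\{Y,W\}]\ =\ L(f^*),\qquad f\in\mathcal C .$$
Finally, $\mathbb P(\min\{Y,W\}>t)=\min\{a(t),b(t)\}$ by (2.3), and $L(f^*)\le L(0)=(1-\delta)\mathbb E[X]+\delta\rho(X)<\infty$. ∎
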